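# Tight Gap-Dependent Limits of Model Transfer in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $M$ reinforcement learning players can gain by sharing data when their tabular episodic Markov decision processes (MDPs) lie within a known distance $\epsilon$ of one another. Existing bounds let the players share the cost of a state-action pair when its suboptimality gap exceeds a threshold. We show that no threshold describes the complexity of the problem. For every list of gaps in $(0,1/4]$, we construct identical tasks with unique optimal actions on which each player must separately pay the value of a knapsack problem, whose capacity is the number of states. An asymptotic upper bound matches this lower bound up to absolute constants in the regret and in $\epsilon$.

## 1 Introduction

A fleet of robots or a group of personalized assistants often faces many versions of one control problem. Data collected by one agent are then informative for the others, but biased. Zhang and Wang [1] formalized this situation as the $\epsilon$-Multi-Player Episodic Reinforcement Learning ($\epsilon$-MPERL) problem. In it, $M$ players act for $K$ episodes in MDPs with $S$ states, $A$ actions and horizon $H$. Their mean rewards differ by at most $\epsilon$, and their transition distributions by at most $\epsilon/H$.

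The analysis in [1] is organized around *subpar* state-action pairs, whose gap exceeds a threshold. The group pays for a subpar pair once, while each player pays separately for every other pair. The threshold is of order $H\epsilon$ in the upper bound and of order $\epsilon$ in the lower bound. The gap-dependent upper bound also has a factor $H^3$ in place of $H^2$, and it charges every player for every optimal pair. Zhang and Wang conjecture that the threshold can be lowered to order $\epsilon$. They also ask whether the charge for optimal pairs can be removed, as it can for one task with unique optimal actions [2]. How far can the bound be improved?

We show that these two improvements cannot both hold, and we determine the trade-off between them. Specifically:

1. We introduce a complexity measure, the *knapsack value* of the gaps. Tasks drift apart by about $\epsilon$ per step, so overturning a gap $\Delta$ for one player takes a corridor of about $\Delta/\epsilon$ steps. Pairs that must be tested separately need separate corridors, and all of these must fit into $S$ states.

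2. We prove that every player must pay the knapsack value, even when the tasks are identical and optimal actions are unique (Theorem 3). For gaps $\Delta$ between $\epsilon$ and $H\epsilon$, this gives collective regret of order
$$H^2\Big(\frac{SA}{\Delta}+\frac{MS\epsilon}{\Delta^2}\Big)\ln K .$$
The lower bound of [1] does not grow with $M$ in this range.

3. We prove a matching asymptotic upper bound, which also covers non-identical tasks (Theorem 1). At the threshold used in [1], and for unique optimal actions, it removes the charge for optimal pairs and replaces $H^3$ by $H^2$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We use the convention $0\cdot\infty=0$.

**Multi-task episodic MDPs.** The $M$ tasks share a layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ of total size $S$, a set of $A\ge2$ actions, and an initial distribution on $\mathcal S_1$. When player $p$ plays the pair $z=(s,a)$, it receives a reward in $[0,1]$ with mean $R_p(z)$. Independently of the reward, it moves to a state of the next layer drawn from $P_p(\cdot\mid z)$. Layer $H$ leads to a terminal state of value zero. Every instance is $\epsilon$-*dissimilar* for a known $\epsilon>0$:
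$$|R_p(z)-R_q(z)|\le\epsilon,\qquad \|P_p(\cdot\mid z)-P_q(\cdot\mid z)\|_1\le\epsilon/H\qquad\text{for all }p,q,z.$$

**Suboptimality gaps.** Let $V_p^\star$ and $Q_p^\star$ be the optimal value functions of task $p$, and let $\mathrm{gap}_p(s,a)=V_p^\star(s)-Q_p^\star(s,a)$. Let $\mathrm{gap}_{p,\min}$ be the smallest positive gap of player $p$, and $\mathrm{gap}_{\min}=\min_p\mathrm{gap}_{p,\min}$. Let $Z_p$ be the set of pairs with $\mathrm{gap}_p(z)=0$.

An instance is *tie-free* if each player has a unique optimal action $\pi_p^\star(s)$ at each state. It is *homogeneous* if it is tie-free and its tasks are identical. The *gap profile* of a homogeneous instance is the list $\Delta_1\le\dots\le\Delta_N$ of its $N=S(A-1)$ positive gaps.

**Performance metric.** Let $\Pi$ be the set of deterministic Markov policies, and let $d_p^\pi(z)$ be the probability that $\pi$ visits $z$ in task $p$. The regret of one episode is
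$$\Gamma_p(\pi)=\mathbb E[V_p^\star(s_1)-V_p^\pi(s_1)]=\sum_z d_p^\pi(z)\,\mathrm{gap}_p(z).$$
Before episode $k$, the players use their joint history to choose policies $\pi_p^k\in\Pi$, possibly at random. Their collective regret is $\mathrm{Reg}(K)=\sum_{k\le K}\sum_p\Gamma_p(\pi_p^k)$. An algorithm is $(C,\alpha)$-*sublinear*, with $\alpha<1$, if $\mathbb E\,\mathrm{Reg}(K)\le CK^\alpha$ for all $K$ and all $\epsilon$-dissimilar instances of the given size.

**Baseline: Multi-task-Euler.** We use three results of [1, Sections 2 and 4.1]. First, $|\mathrm{gap}_p(z)-\mathrm{gap}_q(z)|\le4H\epsilon$. Second, with probability $1-\delta$, their algorithm Multi-task-Euler has regret $\tilde O(M\sqrt{H^2SAK}+MH^4S^2A)$. Third, with probability $1-\delta$, its regret is at most a constant times $\ln(MSAK/\delta)$ times
$$H^3\Bigg(\sum_p\frac{|Z_p|}{\mathrm{gap}_{p,\min}}+\underbrace{\sum_p\sum_{z\notin\mathcal I_\epsilon\cup Z_p}\frac1{\mathrm{gap}_p(z)}+\sum_{z\in\mathcal I_\epsilon}\frac1{\min_p\mathrm{gap}_p(z)}}_{\Psi}\Bigg)+MH^4S^2A\ln\frac{MSA}{\mathrm{gap}_{\min}}.\tag{1}$$
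Here $\mathcal I_\epsilon=\{z:\max_p\mathrm{gap}_p(z)>96H\epsilon\}$ is the set of subpar pairs.

## 3 Algorithm

The purpose of our algorithm is to show that the lower bound is tight, and we make no claim of computational efficiency. It follows the estimate, test and commit scheme of [9, 10].

**Models and alternatives.** The algorithm replaces each reward $r$ by a Bernoulli$(r)$ draw, so we may assume that rewards are Bernoulli. Apart from its initial distribution, an instance is then a table $\nu=(\nu_{p,z})$, where $\nu_{p,z}$ is the joint law of the reward and the next state. The $\epsilon$-dissimilar tables form a compact set $\mathcal D$.

Given policies $\pi_p$ and sets of states $U_p$, let $\mathrm{Alt}(\pi,U)$ consist of those $\nu'\in\mathcal D$ in which, for some $p$ and some $s\in U_p$, an action other than $\pi_p(s)$ is optimal for $p$ at $s$. This set is compact. For counts $\eta\ge0$ and a table of distributions $\mu$, define
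$$F_{\pi,U}(\eta,\mu)=\min_{\nu'\in\mathrm{Alt}(\pi,U)}\ \sum_{p,z}\eta_p(z)\,\mathrm{KL}(\mu_{p,z}\,\|\,\nu'_{p,z}).$$
This function is nondecreasing and positively homogeneous in $\eta$. It is lower semicontinuous in $(\eta,\mu)$, because it is the minimum of a jointly lower semicontinuous function over a compact set.

**Plans.** A *plan* is a nonnegative vector $w=(w_{p,\pi})$ indexed by $[M]\times\Pi$. Its cost and its counts are
$$\mathrm{cost}(w)=\sum_{p,\pi}w_{p,\pi}\Gamma_p(\pi),\qquad \eta_p^w(z)=\sum_\pi w_{p,\pi}d_p^\pi(z).$$
Hats denote the same quantities computed in an estimated model.

**Algorithm 1.** For $T=2^{2^i}$, $i=2,3,\dots$, discard all data and execute the following *run* until $T$ episodes have been used. Let $L=\ln T$, $n_0=\lceil\sqrt L\rceil$ and $\zeta=n_0^{-1/3}$.

1. *Estimate.* Every player plays uniformly random policies for $n_0$ episodes. Form the empirical initial distribution and the empirical table $\hat\nu$, with a fixed default law at unvisited pairs. Let $\hat\pi_p$ be optimal in this model, let $\hat U_p$ be the set of states it can visit there, and let $\hat F=F_{\hat\pi,\hat U}$.
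2. *Explore.* Call $w$ feasible if $\|w\|_1\le\ln L$ and $\hat F(\hat\eta^w,\mu)\ge1$ whenever $\|\mu-\hat\nu\|_\infty\le2\zeta$. If no plan is feasible, go to Step 4. Otherwise choose a feasible $w$ whose estimated cost is within $1/L$ of the infimum. Player $p$ plays each $\pi$ for $\lceil3Lw_{p,\pi}\rceil$ episodes, and plays $\hat\pi_p$ while waiting for the others.
3. *Test and commit.* Let $n$ and $\tilde\nu$ be the counts and the empirical table from Steps 1 and 2 together. If $\hat F(n,\tilde\nu)\ge2L$, play $(\hat\pi_p)_p$ until the end of the first episode in which some player $p$ visits a state outside $\hat U_p$.
4. *Fall back.* Spend any remaining episodes on a fresh copy of Multi-task-Euler with $\delta=1/T$.

## 4 Performance guarantees

We first define the quantity that takes the place of the subpar set.

**Definition 1.** For a gap profile, let $\Sigma=\sum_{i=1}^N1/\Delta_i$. Its *knapsack value* at scale $\epsilon$ is
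$$\Lambda_\epsilon=\max\Bigg\{\sum_{i\in I}\frac1{\Delta_i}\ :\ I\subseteq\{i:\Delta_i\le H\epsilon\},\ \ \sum_{i\in I}\Big\lfloor\frac{\Delta_i}{\epsilon}\Big\rfloor\le S\Bigg\}.$$

A smaller gap has a larger value and no larger weight, so the longest feasible prefix $\{1,\dots,j_\epsilon\}$ attains the maximum. Gaps below $\epsilon$ are always included, and gaps above $H\epsilon$ never are. Whether an intermediate gap is included depends on the rest of the profile.

### 4.1 Upper bounds

Call $\tau$ *admissible* if $\tau\ge64H\epsilon$ or $64\epsilon\le\tau\le1$. Define
$$\Phi(\tau)=\sum_p\ \sum_{z:\,0<\mathrm{gap}_p(z)\le\tau}\frac1{\mathrm{gap}_p(z)}+\sum_{z:\,\max_p\mathrm{gap}_p(z)>\tau}\frac1{\tau\vee\min_p\mathrm{gap}_p(z)}+\frac{MS\epsilon}{\tau^2}\,\mathbf 1\{\tau<64H\epsilon\}.$$

**Theorem 1 (Gap-dependent upper bound).** *For every $\alpha\in(1/2,1)$, Algorithm 1 is $(C,\alpha)$-sublinear for some $C$. On every tie-free instance, and for every admissible $\tau$, it satisfies*
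$$\limsup_{K\to\infty}\frac{\mathbb E\,\mathrm{Reg}(K)}{\ln K}\lesssim H^2\,\Phi(\tau).$$

The last term of $\Phi$ is the price of lowering the threshold from order $H\epsilon$ to $\tau$. The algorithm does not take $\tau$ as an input.

**Corollary 2.** *The limit superior in Theorem 1 is*

1. *$\lesssim H^2\Psi$ on every tie-free instance, with $\Psi$ as in (1);*
2. *$\lesssim H^2(\Sigma+M\Lambda_{128\epsilon})$ on every homogeneous instance with $S\ge2H$ and $\Delta_N\le1/4$.*

### 4.2 Lower bounds

Our main result shows that the knapsack value is unavoidable for every such profile.

**Theorem 3 (Gap-dependent lower bound).** *Let $H\ge32$, $S\ge12H$, $A\ge2$, $M\ge1$ and $\epsilon>0$. For any $0<\Delta_1\le\dots\le\Delta_N\le1/4$, there is a homogeneous instance with this gap profile on which every $(C,\alpha)$-sublinear algorithm satisfies, for all $K$,*
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{H^2}{5500}\big(\Sigma+M\Lambda_{\epsilon/128}\big)\ln\frac{\Delta_1K^{1-\alpha}}{8CS}.$$

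The result is easiest to read in terms of the minimum gap. Let $\mathcal R(\Delta)$ be the minimax value of $\limsup_K\mathbb E\,\mathrm{Reg}(K)/\ln K$. The infimum is over algorithms that are $(C,2/3)$-sublinear for some $C$. The supremum is over all tie-free instances with $\mathrm{gap}_{\min}\ge\Delta$, whether or not the tasks are identical.

**Corollary 4 (Three regimes).** *For $H\ge32$, $S\ge12H$ and $\Delta\le1/4$,*
$$\mathcal R(\Delta)\asymp\frac{H^2}{\Delta}\cdot\begin{cases}MSA,&\Delta<\epsilon/128,\\ SA+MS\epsilon/\Delta,&128\epsilon\le\Delta\le H\epsilon/128,\\ SA,&\Delta>64H\epsilon.\end{cases}$$

We can now compare this with threshold bounds. On a homogeneous instance, replacing $96H\epsilon$ by $\tau$ in the definition of $\Psi$ gives
$$\Psi_\tau=M\sum_{i:\,\Delta_i\le\tau}\frac1{\Delta_i}+\sum_{i:\,\Delta_i>\tau}\frac1{\Delta_i}.$$

**Corollary 5 (No threshold is tight).** *Let $H>2^{14}$, $S\ge12H$ and $\epsilon\le32/H$. Every $\tau$ falls into at least one of the following cases.*

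1. *If $\tau<H\epsilon/128$, let all gaps equal $\Delta=H\epsilon/128$. Then $\Psi_\tau\le SA/\Delta$. Yet on some homogeneous instance with this profile, every $(C,\alpha)$-sublinear algorithm has $\liminf_K\mathbb E\,\mathrm{Reg}(K)/\ln K\gtrsim(1-\alpha)MSH/\Delta$.*
2. *If $\tau\ge128\epsilon$, let all gaps equal $128\epsilon$. On every homogeneous instance with this profile, Algorithm 1 has $\limsup_K\mathbb E\,\mathrm{Reg}(K)/\ln K\lesssim H^2\Psi_\tau/\min(M,A)$.*

By item 1, once the threshold is below $H\epsilon/128$, the term for optimal pairs cannot be dropped from (1). This remains true if $H^3$ is replaced by any function of $H$, $S$ and $A$: take $M$ large, and then let $\epsilon\to0$ so that the last term of (1) is negligible. The statement concerns the two proposed improvements together. It does not rule out lowering the threshold while keeping that term.

## 5 Related Work

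**Multi-task learning.** The closest work is [1], which extends the bandit model of Wang et al. [3]. Both papers prove lower bounds by changing either one task or all tasks at a single pair. We keep these two kinds of change, together with the good and bad chains used in [1, 4]. The new ingredient is to spread each change along a private corridor that still carries variance of order $H^2$. Labbi et al. [13] study heterogeneous federated MDPs, with a regret term that is linear in the heterogeneity.

**Transfer from a biased source.** It is well known that model errors accumulate over the horizon. Feng, Yin and Yang [11] bound the sample complexity of a discounted MDP, given an approximate model, by counting actions whose gap is below a threshold. Wu et al. [12] give gap-dependent regret bounds with biased offline data, which are decided pair by pair and match up to polynomial factors in $H$. We know of no earlier bound in which pairs compete for a budget of states, or which has the rate $S\epsilon/\Delta^2$.

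**Gap-dependent regret for one MDP.** The term for optimal pairs comes from Simchowitz and Jamieson [4]. Xu, Ma and Du [2] remove it for unique optimal actions, using multi-step returns, with a factor $H^5$. Chen et al. [6] obtain the factor $H^2$, up to logarithms, while keeping the term. Our upper bound borrows the multi-step viewpoint of [2], the first-deviation argument of [5], and the total-variance argument of [16].

**Asymptotic optimality and experimental design.** The optimal coefficient of $\ln K$ can often be written as the value of an optimization problem [7–10]. Our results evaluate the worst case of such a problem. Dong and Ma [10] assume a unique optimal decision in every instance of the class, which fails here, so we analyze Algorithm 1 directly. The design in Lemma 7 is a diagonal case of the Kiefer–Wolfowitz theorem [14], used for occupancy measures in [15].

## 6 Conclusion and Future Directions

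In multi-task bandits, comparing an arm's gap with $\epsilon$ determines whether its cost can be shared. In episodic MDPs, the worst case also depends on how many states are available to carry separate perturbations. The knapsack value captures this dependence.

Several questions remain. Our upper bound is asymptotic, and an efficient algorithm with a comparable finite-time bound would be valuable. We do not treat tied optimal actions, and our matching results require gaps of at most $1/4$. We have also not optimized constants: the middle range of Corollary 4 is nonempty only for $H\ge2^{14}$.

## A Proof of the Upper Bounds

**Proof outline.** Section A.1 bounds the difference in value between two models along part of a trajectory. At any step, the bound may use another player's data at a price of $O(\epsilon)$. Section A.2 constructs a plan under which only $O(\tau/\epsilon)$ such steps are needed after each pair with gap above $\tau$. Section A.3 converts this plan into a regret bound.

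Throughout, $\nu$ is the true table, $\nu'\in\mathcal D$ is another table, and $\kappa_q(z)=\mathrm{KL}(\nu_{q,z}\|\nu'_{q,z})$.

### A.1 Value differences along part of a trajectory

Fix a player $p$. Let $\pi$ be optimal at every state of task $p$ under $\nu'$, with value function $V'$. Run $\pi$ in the true task $p$, producing pairs $z_t=(s_t,\pi(s_t))$ and rewards $r_t$. Define
$$\theta_t=V'(s_t)-R_p(z_t)-(P_pV')(z_t).$$
Let $\mathcal F_t$ contain the trajectory up to $s_t$. It may also contain auxiliary coin flips that do not affect the conditional law of the future.

**Lemma 6.** *Let $t_0\le t_1\le H+1$ be stopping times, and let all sums run over $t_0\le t<t_1$.*

1. *We have $|\mathbb E\sum\theta_t|\le H\,\mathbb P(t_0<t_1)$.*
2. *For any $0<\gamma\le4H$ and any $\mathcal F_t$-measurable players $q_t$,*
$$\mathbb E\sum|\theta_t|\le\frac\gamma8\,\mathbb P(t_0<t_1)+\mathbb E\sum\Big(\frac{128H^2}{\gamma}\kappa_{q_t}(z_t)+8\epsilon\,\mathbf 1\{q_t\ne p\}\Big).$$

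*Proof.* The variables $\xi_t=r_t+V'(s_{t+1})-V'(s_t)+\theta_t$ are martingale differences. They satisfy
$$\sum\xi_t=Y+\sum\theta_t,\qquad\text{where }Y=\sum r_t+V'(s_{t_1})-V'(s_{t_0}).$$
Since $|Y|\le H\mathbf 1\{t_0<t_1\}$, item 1 follows.

The same argument, started at time $t$, shows that $|\mathbb E[\sum_{t\le u<t_1}\theta_u\mid\mathcal F_t]|\le H$ on the event $\{t_0\le t<t_1\}$. Put $D=\mathbb E\sum|\theta_t|$. From $(\sum\theta_t)^2\le2\sum_t\theta_t\sum_{t\le u<t_1}\theta_u$ we obtain $\mathbb E(\sum\theta_t)^2\le2HD$. With $\sigma_t^2=\mathbb E[\xi_t^2\mid\mathcal F_t]$, it follows that
$$\mathbb E\sum\sigma_t^2=\mathbb E\Big(\sum\xi_t\Big)^2\le2H^2\,\mathbb P(t_0<t_1)+4HD.\tag{2}$$

We next bound a single step, omitting the index $z_t$. Let $f(r,s')=r+V'(s')\in[0,H]$, so that $\theta_t=(\nu'_p-\nu_p)f$. Let $\lambda=\gamma/(32H^2)\le1/(8H)$. For any player $q$,
$$\nu'_q-\nu_q=2\sqrt{\nu_q}\Big(\sqrt{\nu'_q}-\sqrt{\nu_q}\Big)+\Big(\sqrt{\nu'_q}-\sqrt{\nu_q}\Big)^2,\qquad\Big\|\sqrt{\nu'_q}-\sqrt{\nu_q}\Big\|_2^2\le\kappa_q .$$
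Apply this identity to $f-\nu_qf$, and write $v_q=\mathrm{Var}_{\nu_q}f$. The Cauchy–Schwarz inequality gives
$$|(\nu'_q-\nu_q)f|\le2\sqrt{v_q\kappa_q}+H\kappa_q\le\lambda v_q+2\kappa_q/\lambda .$$

For $q=p$ we have $v_q=\sigma_t^2$. For $q\ne p$, dissimilarity bounds each of $|(\nu_q-\nu_p)f|$ and $|(\nu'_q-\nu'_p)f|$ by $3\epsilon/2$. It also gives $v_q\le\sigma_t^2+\epsilon+H\epsilon/2$. Indeed, the variances of the Bernoulli rewards differ by at most $\epsilon$, and
$$\mathrm{Var}_{P_q}V'\le P_q(V'-P_pV')^2\le\mathrm{Var}_{P_p}V'+H\epsilon/2 .$$
In both cases,
$$|\theta_t|\le\lambda\sigma_t^2+2\kappa_{q_t}(z_t)/\lambda+4\epsilon\,\mathbf 1\{q_t\ne p\}.$$
Sum over $t$, take expectations and apply (2). Since $4H\lambda\le1/2$, rearranging gives item 2. ∎

### A.2 A plan that rules out every alternative

Assume that the instance is tie-free. Let $U_p$ be the set of states that $\pi_p^\star$ visits with positive probability, and write $F=F_{\pi^\star,U}$.

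**Lemma 7.** *For every admissible $\tau$, there is a plan $w$ with $\mathrm{cost}(w)\le80\,\Phi(\tau)$ and $F(\eta^w,\nu)\ge1/(600H^2)$.*

*Proof.* For a plan $w$ and an alternative $\nu'$, write $J=\sum_{q,z}\eta_q^w(z)\kappa_q(z)$. We build $w$ from two kinds of components, neither of which depends on $\nu'$.

**Probes.** For a player $q$ and a pair $y$ in layer $h$, define
$$u_q(y)=\max_{\pi:\,\Gamma_q(\pi)>0}\frac{d_q^\pi(y)}{\Gamma_q(\pi)},\qquad I_q(y)=\mathbb E\sum_{t\ge h}\kappa_q(z_t).$$
The trajectory in $I_q(y)$ starts at $y$ and then follows $\pi_q^\star$ in the true task $q$.

Take a policy $\pi$ attaining $u_q(y)$, and replace it by $\pi_q^\star$ after layer $h$. This preserves the probability of visiting $y$ and does not increase the regret. A *probe of $(q,y)$ with budget $b$* puts weight $b/\Gamma_q(\pi)$ on the modified policy. It costs at most $b$ and contributes at least $b\,u_q(y)I_q(y)$ to $J$.

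**Designs.** For a player $p$, consider the vectors $x^\pi=(d_p^\pi(y)/\Gamma_p(\pi))_{y\in Z_p}$ with $\Gamma_p(\pi)>0$. Ignore coordinates in which all of them vanish. Let $\bar x=\sum_\pi\beta_\pi x^\pi$ maximize $\sum_y\ln x(y)$ over their convex hull. First-order optimality gives
$$\sum_y x^\pi(y)/\bar x(y)\le|Z_p|=S\qquad\text{for every such }\pi.\tag{3}$$
A *design for $p$ with budget $B$* puts weight $B\beta_\pi/\Gamma_p(\pi)$ on each $\pi$. It costs $B$ and contributes at least $B\sum_y\bar x(y)\kappa_p(y)$ to $J$.

**The plan.** Let $w$ be the sum of the following five components, and let $J_i$ be the contribution of the $i$-th to $J$.

1. For each $(p,z)$ with $0<\mathrm{gap}_p(z)\le\tau$, a probe with budget $1/\mathrm{gap}_p(z)$.
2. For each pair $y$ that is suboptimal for at least one player, a probe of $(q(y),y)$ with budget $b(y)=1/(\tau\vee\min_q\mathrm{gap}_q(y))$. Here $q(y)$ is a player that maximizes $u_q(y)$.
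3. If $\tau<64H\epsilon$, a probe of each $(p,y)$ with $y\in Z_p$, with budget $16\epsilon/\tau$.
4. If $\tau<64H\epsilon$, a design for each player with budget $B=64S\epsilon/\tau^2$.
5. A weight $W$ on each $(p,\pi_p^\star)$, chosen below.

The first two components together cost at most twice the first sum in $\Phi(\tau)$ plus the second sum. If the next two are present, then $\tau\le1$, and they cost at most $80MS\epsilon/\tau^2$. The last is free. This proves the cost bound.

For $s\in U_p$ and $y=(s,\pi_p^\star(s))$, we have $W d_p^{\pi_p^\star}(y)I_p(y)\le J$. By the chain rule and Pinsker's inequality, the values of $\pi_p^\star$ at $s$ under $\nu$ and $\nu'$ differ by at most $H\sqrt{I_p(y)/2}$. Choose $W$ so large that $J\le1$ forces all these differences to be at most $\mathrm{gap}_{\min}/4$.

**What an alternative must achieve.** Fix $\nu'\in\mathrm{Alt}(\pi^\star,U)$. We may assume that $J\le1$. For some player $p$, there is a policy $\pi$ that is optimal at every state under $\nu'$ and differs from $\pi_p^\star$ somewhere on $U_p$. Adopt the notation of Section A.1, and write $d=d_p^\pi$ and $\Gamma=\Gamma_p(\pi)$.

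An earliest state of $U_p$ at which the two policies differ is reached with positive probability. Hence $\Gamma>0$, and
$$d(y)\le\Gamma\,u_p(y)\le\Gamma\max_q u_q(y)\qquad\text{for all }y.\tag{4}$$

Call $t$ a *deviation* if $\mathrm{gap}_p(z_t)>0$. Let $t^\star$ be the first deviation, or $H+1$ if there is none. If $t^\star\le H$, then $s_{t^\star}\in U_p$, and so $V'(s_{t^\star})\ge V_p^\star(s_{t^\star})-\mathrm{gap}_{\min}/4$. Moreover,
$$\Gamma=\mathbb E[V_p^\star(s_{t^\star})-V_p^\pi(s_{t^\star})]\ge\mathrm{gap}_{\min}\,\mathbb P(t^\star\le H).$$
Telescoping therefore gives
$$\mathbb E\sum_{t\ge t^\star}\theta_t=\mathbb E[V'(s_{t^\star})-V_p^\pi(s_{t^\star})]\ge\tfrac34\Gamma.\tag{5}$$

We now bound the left side of (5) from above. For a pair $z$ with $\mathrm{gap}_p(z)>0$, the *block* of $z$ starts when $z$ is visited. It ends just before the next deviation, or at the end of the episode. It is empty if $z$ is not visited. The blocks partition the steps $t\ge t^\star$. Call a block *small* if $\mathrm{gap}_p(z)\le\tau$, and *large* otherwise. The expected number of nonempty large blocks is at most $\Gamma/\tau$.

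**Small blocks.** Apply Lemma 6 with $\gamma=\mathrm{gap}_p(z)$ and $q_t=p$. After its first step the block follows $\pi_p^\star$, so its expected sum of $\kappa_p$ is at most $d(z)I_p(z)$. By (4), the small blocks contribute at most
$$\frac18\sum_{z\text{ small}}d(z)\,\mathrm{gap}_p(z)+128H^2\Gamma J_1.\tag{6}$$

**Splitting a large block.** Call a step of a large block an *anchor* if its pair is suboptimal for at least one player. The first step is an anchor. The *helper* at time $t$ is $q(y)$, where $y$ is the pair at the latest anchor up to time $t$.

After each transition in the block, with current helper $q$, raise a *flag* with probability
$$\Big(1-\frac{P_q(s_{t+1}\mid z_t)}{P_p(s_{t+1}\mid z_t)}\Big)_+ .$$
Flags are used only in the analysis. Each step raises one with probability at most $\epsilon/(2H)$. The probability of moving to $s'$ without a flag is at most $P_q(s'\mid z_t)$.

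Part III of the block consists of the steps after its first flagged transition. Cut the remaining steps into *stretches*, starting a new stretch at each anchor. Part I is the first stretch, and Part II is the union of the others. All these boundaries are stopping times.

After its anchor $y$, a stretch uses only pairs that are optimal for every player, including $q(y)$. Its transitions are unflagged. Each initial segment of the stretch is therefore at most as likely as under $\pi_{q(y)}^\star$ in task $q(y)$. Conditionally on the history at the anchor,
$$\mathbb E\sum_{t\in\text{stretch}}\kappa_{q(y)}(z_t)\le I_{q(y)}(y).\tag{7}$$

**Parts I and II.** If $\tau\ge64H\epsilon$, let $X=Z_p$. Otherwise let $\bar x$ be the design vector of player $p$, and let
$$X=\{y\in Z_p:\ d(y)>\tau\Gamma B\,\bar x(y)\}.$$
In the second case, (3) gives $|X|\le S/(\tau B)=\tau/(64\epsilon)$. In both cases, a trajectory visits $X$ at most $\tau/(64\epsilon)$ times.

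Let $q_t$ be the helper if $t$ is the first step of the block or $z_t\in X$. Let $q_t=p$ otherwise. Apply Lemma 6 to Part I with $\gamma=\mathrm{gap}_p(z)$, and to Part II with $\gamma=\tau<\mathrm{gap}_p(z)\le H$. Summing over the large blocks produces four kinds of terms.

- The terms in $\gamma/8$ total at most $\frac18\sum_{z\text{ large}}d(z)\,\mathrm{gap}_p(z)+\Gamma/8$.
- Each block has at most $1+\tau/(64\epsilon)\le\tau/(32\epsilon)$ steps with $q_t\ne p$. The terms in $8\epsilon$ thus total at most $\Gamma/4$.
- A stretch with anchor $y$ has $1/\gamma\le b(y)$. In Part I this holds because $\mathrm{gap}_p(y)>\tau$. In Part II it holds because $y\in Z_p$, so that $b(y)=1/\tau$. Each pair is visited at most once per episode. By (7) and (4), the divergence terms at steps that use the helper total at most
$$128H^2\sum_y b(y)\,d(y)\,I_{q(y)}(y)\le128H^2\Gamma J_2.$$
- The other steps have $z_t\in Z_p\setminus X$ and $\gamma\ge\tau$. By the definition of $X$, their divergence terms total at most
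$$\frac{128H^2}{\tau}\sum_{y\in Z_p\setminus X}d(y)\,\kappa_p(y)\le128H^2\Gamma J_4.$$

**Part III.** In the block of $z$, this part is nonempty with probability at most $d(z)\epsilon/2$. If $\tau\ge64H\epsilon$, item 1 of Lemma 6 bounds its contribution by $\tau d(z)/128$.

Otherwise apply item 2 with $\gamma=\tau/(16\epsilon)<4H$ and $q_t=p$. The term in $\gamma/8$ is at most $\tau d(z)/256$. Part III starts at a pair of $Z_p$ and follows $\pi_p^\star$. By (4), its divergence terms, summed over all blocks, are at most
$$128H^2\cdot\frac{16\epsilon}{\tau}\sum_{y\in Z_p}d(y)\,I_p(y)\le128H^2\Gamma J_3.$$
In both cases, these parts contribute at most $\Gamma/128+128H^2\Gamma J_3$ in total.

**Combining the bounds.** Adding these estimates to (6) and comparing with (5), we obtain
$$\tfrac34\Gamma\le\big(\tfrac18+\tfrac18+\tfrac14+\tfrac1{128}\big)\Gamma+128H^2\Gamma J.$$
Hence $J\ge31/(128^2H^2)\ge1/(600H^2)$. ∎

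### A.3 Concluding the regret bounds

*Proof of Theorem 1.* We first analyze one run.

**A bound for all instances.** In this paragraph and the next two, constants depend only on $M,S,A,H$. Steps 1 and 2 last at most $n_1=O(L\ln L)$ episodes. Generate the outcomes of each $(p,z)$ in advance as an i.i.d. sequence. Consider a fixed table of outcome counts, with totals $n$ and frequencies $\mu$. By the method of types, the corresponding prefixes of these sequences produce that table with probability at most $\exp(-\sum n_p(z)\mathrm{KL}(\mu_{p,z}\|\nu_{p,z}))$.

There are at most $(n_1+1)^{2MS^2A}$ such tables. If the test passes while $\nu\in\mathrm{Alt}(\hat\pi,\hat U)$, then the observed table has $\sum n_p(z)\mathrm{KL}(\tilde\nu_{p,z}\|\nu_{p,z})\ge2L$. This event has probability $O(1/T)$, so it contributes $O(1)$ to the expected regret.

If $\nu\notin\mathrm{Alt}(\hat\pi,\hat U)$, then $\hat\pi_p$ takes optimal actions throughout $\hat U_p$. Hence $\Gamma_p(\hat\pi_p)$ is at most $H$ times the probability of visiting a state outside $\hat U_p$. At most $M$ trajectories in Step 3 do so, and its expected regret is therefore at most $MH$. Using the gap-independent bound for Step 4, the first $k\le T$ episodes of a run have expected regret $O(\sqrt k\,\mathrm{polylog}\,T)$.

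**A bound for tie-free instances.** Now fix a tie-free instance and an admissible $\tau$, and let $T\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may now depend on the instance. Scaling the plan of Lemma 7 gives a plan $w^\circ$ with $F(\eta^{w^\circ},\nu)\ge2$ and $\mathrm{cost}(w^\circ)\lesssim H^2\Phi(\tau)$.

Call $(p,z)$ reachable if $d_p^\pi(z)>0$ for some $\pi$. Let $\nu^\circ$ equal $\nu$ at reachable pairs and the default law elsewhere. This replacement changes neither the occupancies, nor the values at reachable states, nor $F(\eta^{w^\circ},\cdot)$.

For a small constant $c>0$, consider the following two events.

- $\mathcal E_1$: Step 1 visits every reachable pair at least $cn_0$ times, and its estimates are within $\zeta$ of $\nu^\circ$ and of the initial distribution.
- $\mathcal E_2$: if Step 3 is reached, then $\|\tilde\nu-\nu^\circ\|_\infty\le\zeta$.

By Hoeffding's inequality and a union bound over sample sizes in $[cn_0,n_1]$, both hold except with probability $e^{-\Omega(n_0^{1/3})}$.

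On $\mathcal E_1$, for large $T$, the estimated supports at reachable pairs are correct. Thus $\hat U_p=U_p$, and $\hat\pi_p=\pi_p^\star$ on $U_p$. Consequently $\hat F=F$ and $\Gamma_p(\hat\pi_p)=0$. We also have $\hat d_p^\pi\le1.2\,d_p^\pi$ entrywise.

By lower semicontinuity at $(\eta^{w^\circ},\nu^\circ)$, the plan $w^\circ$ is feasible on $\mathcal E_1$ for large $T$. The true and estimated costs of a feasible plan differ by $O(\zeta\ln L)=o(1)$. The chosen plan $w$ therefore costs at most $\mathrm{cost}(w^\circ)+o(1)$. Since $n_1\mathbb P(\mathcal E_1^c)\to0$, Steps 1 and 2 have expected regret at most $3L\,\mathrm{cost}(w^\circ)+o(L)$.

Condition on an outcome of Step 1 in $\mathcal E_1$. The number of visits to a reachable $(p,z)$ in Step 2 is a sum of independent indicators with mean $x\ge2.5L\,\hat\eta_p^w(z)$. By Chebyshev's inequality, it falls below $0.8x-cn_0$ with probability at most $x/(0.2x+cn_0)^2=O(1/n_0)$. Adding the visits from Step 1, we get $n\ge2L\hat\eta^w$ with probability $1-o(1)$. When $\mathcal E_2$ also holds, feasibility of $w$ gives
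$$\hat F(n,\tilde\nu)\ge2L\,\hat F(\hat\eta^w,\tilde\nu)\ge2L .$$
The test then passes, and no player ever leaves $U_p$. So Step 4 is reached with probability $o(1)$. By (1), its conditional expected regret is $O(L)$. The whole run thus has expected regret at most $3L\,\mathrm{cost}(w^\circ)+o(L)$.

**Summing over runs.** For $K\ge16$, every run that starts by episode $K$ has $T\le K^2$. The values of $L$ for these runs sum to at most $4\ln K$. Both claims of the theorem follow. ∎

*Proof of Corollary 2.* For item 1, take $\tau=64H\epsilon$, and recall that gaps differ across players by at most $4H\epsilon$. A pair in $\mathcal I_\epsilon$ has all its gaps above $92H\epsilon$, so it does not occur in the first sum of $\Phi(\tau)$. A pair in the second sum is suboptimal for all players. Each of the two sums is therefore at most $\Psi$.

For item 2, let $j=j_{128\epsilon}$ and $\Lambda=\Lambda_{128\epsilon}$. The second sum of $\Phi$ is always at most $\Sigma$. If $j=N$ or $\Delta_{j+1}>128H\epsilon$, then $\Phi(64H\epsilon)\le\Sigma+M\Lambda$.

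Otherwise item $j+1$ overflows the knapsack, and its weight lies between $1$ and $H\le S/2$. Hence $\Delta_{j+1}\ge128\epsilon$ and $\sum_{i\le j}\Delta_i\ge64S\epsilon$. This gives
$$\Lambda\ge\sum_{i\le j}\frac{\Delta_i}{\Delta_{j+1}^2}\ge\frac{64S\epsilon}{\Delta_{j+1}^2}.$$
The value $\tau=\Delta_{j+1}/2$ is admissible, and $\Phi(\tau)\le\Sigma+2M\Lambda$. ∎

## B Proof of the Lower Bounds

### B.1 Auxiliary facts

Consider two instances that differ only in their transitions, and let $\mathbb P$ and $\mathbb P'$ be the laws of $K$ episodes of an algorithm on them. Let $n_p(z)$ count the plays of $z$ by player $p$. We use the divergence decomposition [1, Appendix D.1],
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{p,z}\mathbb E[n_p(z)]\,\mathrm{KL}\big(P_p(\cdot\mid z)\,\|\,P'_p(\cdot\mid z)\big).$$
We also use the Bretagnolle–Huber inequality [17, Theorem 14.2]: for every event $E$,
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$

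### B.2 Proof of Theorem 3

Let $m=\lceil N/2\rceil$ and $j=\min(j_{\epsilon/128},m)$. Define the corridor lengths
$$\ell_i=1+\lfloor32\Delta_i/\epsilon\rfloor\quad(i\le j),\qquad\ell_i=1\quad(j<i\le m).$$
Since $4\lfloor x\rfloor\le\lfloor4x\rfloor$, Definition 1 gives $\sum_i(\ell_i-1)\le S/4$. It also gives $\ell_i\le1+H/4\le H/2$.

**Construction.** All players face the following MDP.

- Each layer $h\ge2$ contains a good state $s_h^+$, a neutral state $s_h^0$ and a bad state $s_h^-$. Under every action, each leads to the state of the same kind in the next layer, or to the terminal state if $h=H$. These use $3(H-1)\le S/4$ states.
- For each $i\le m$ and $2\le h\le\ell_i$, layer $h$ contains a corridor state $c_{i,h}$.
- The remaining states, of which there are at least $S/2$, form layer 1. The initial distribution is uniform on them.
- Label the pairs $(s,a)$ with $a\ne1$ as $z_1,\dots,z_N$, so that $z_1,\dots,z_m$ lie in layer 1.
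- Let $\beta(s)$ be $3/4$ at good states, $1/4$ at bad states and $1/2$ elsewhere. Rewards are Bernoulli. The mean is $\beta(s)$ at $(s,1)$, and $\beta(s)-\Delta_i$ at $z_i=(s,a)$.
- For $i\le m$, step 1 of corridor $i$ is the pair $z_i$, and step $h\ge2$ is any action at $c_{i,h}$. Step $h$ leads to each of $s_{h+1}^+$ and $s_{h+1}^-$ with probability $\rho_i=1/(4\ell_i)$. Otherwise it leads to $c_{i,h+1}$, or to $s_{h+1}^0$ if $h=\ell_i$.
- All other pairs in layer 1 lead to $s_2^0$.

**Suboptimality gaps.** The good and bad exits are equally likely, so backward induction gives $V^\star(s)=\beta(s)(H-h+1)$ for $s\in\mathcal S_h$. Action 1 is uniquely optimal everywhere, and $\mathrm{gap}(z_i)=\Delta_i$. The instance is therefore homogeneous, with the required profile.

**Alternative instances.** Fix $i\le m$ and a set of players $G$. We allow $G=[M]$ for every $i$, and we allow any singleton $G$ when $i\le j$. For the players in $G$, at every step of corridor $i$, move probability
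$$\delta_i=\frac{16\Delta_i}{\ell_iH}$$
from the bad exit to the good exit. This is possible because $\delta_i/\rho_i=64\Delta_i/H\le1/2$.

The new instance is $\epsilon$-dissimilar. If $G=[M]$, its tasks are identical. If $i\le j$, then $\ell_i\ge32\Delta_i/\epsilon$, so each transition distribution changes by $2\delta_i\le\epsilon/H$ in $\ell_1$.

After $z_i$ is played, step $h$ of its corridor is reached with probability $(1-2\rho_i)^{h-1}\ge1/2$. The change at that step adds $\delta_i(H-h)/2\ge\delta_iH/4$ to the expected return. For the players in $G$, the value $Q^\star(z_i)$ therefore increases by at least
$$\ell_i\delta_iH/8=2\Delta_i .$$
No other action at the state of $z_i$ enters this corridor. All those actions now have gap at least $\Delta_i$.

**Divergence.** Each modified transition has divergence
$$-\rho_i\ln\Big(1-\frac{\delta_i^2}{\rho_i^2}\Big)\le\frac{4\delta_i^2}{3\rho_i}=\frac{16}{3}\ell_i\delta_i^2.$$
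An episode uses modified transitions only if it starts with $z_i$, and it then uses at most $\ell_i$ of them. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{1366\,\Delta_i^2}{H^2}\sum_{p\in G}\mathbb E[n_p(z_i)].\tag{8}$$
This bound does not depend on the length of the corridor.

**Change of measure.** Fix $p\in G$. Let $E$ be the event that, in at least $K/2$ episodes, the policy of $p$ selects the action of $z_i$ at the state of $z_i$. That state has initial probability at least $1/S$. So the regret is at least $\Delta_iK/(2S)$ on $E$ in the original instance, and on $E^c$ in the alternative. Sublinearity and the Bretagnolle–Huber inequality give
$$2CK^\alpha\ge\frac{\Delta_iK}{4S}\,e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$
Put $L_K=\ln\frac{\Delta_1K^{1-\alpha}}{8CS}$. The theorem is trivial unless $L_K>0$. By (8),
$$\sum_{p\in G}\mathbb E[n_p(z_i)]\ge\frac{H^2L_K}{1366\,\Delta_i^2}.\tag{9}$$

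**Combining the alternatives.** We have $\mathbb E\,\mathrm{Reg}(K)=\sum_{p,i}\Delta_i\,\mathbb E[n_p(z_i)]$. Apply (9) first with $G=[M]$ for every $i\le m$, and then with every singleton for every $i\le j$. This yields
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{H^2L_K}{1366}\max\Big\{\sum_{i\le m}\frac1{\Delta_i},\ M\sum_{i\le j}\frac1{\Delta_i}\Big\}.$$
Because the gaps are sorted, $\sum_{i\le m}1/\Delta_i\ge\Sigma/2$ and $\sum_{i\le j}1/\Delta_i\ge\Lambda_{\epsilon/128}/2$. The maximum is thus at least $(\Sigma+M\Lambda_{\epsilon/128})/4$, which proves the theorem. ∎

### B.3 Proofs of Corollaries 4 and 5

For the lower bounds in Corollary 4, apply Theorem 3 with all gaps equal to $\Delta$. Then $\Sigma\ge SA/(2\Delta)$. If $\Delta<\epsilon/128$, all weights vanish and $\Lambda_{\epsilon/128}=\Sigma$. In the middle range, each weight is at most $128\Delta/\epsilon\le H\le S$. At least $S\epsilon/(256\Delta)$ items then fit, so $\Lambda_{\epsilon/128}\ge S\epsilon/(256\Delta^2)$.

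For the upper bounds, apply Theorem 1 with the following choices.

- In the first range, $\tau=64H\epsilon$ gives $\Phi(\tau)\le2MSA/\Delta$.
- In the middle range, $\tau=\Delta/2$ gives $\Phi(\tau)\le2SA/\Delta+4MS\epsilon/\Delta^2$.
- In the last range, $\tau=64H\epsilon\vee(\Delta/2)<\Delta$ gives $\Phi(\tau)\le2SA/\Delta$.

This proves Corollary 4.

Under the assumptions of Corollary 5, we have $128\epsilon<H\epsilon/128\le1/4$, so its two cases cover every $\tau$. Item 1 is the lower bound above at $\Delta=H\epsilon/128$, where $H^2M\Lambda_{\epsilon/128}\ge MSH/(2\Delta)$. For item 2, let $\Delta=128\epsilon$. Then $\Psi_\tau\ge MSA/(2\Delta)$, while $\Phi(\Delta/2)\lesssim S(A+M)/\Delta$. ∎
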